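# A Gradient Descent Approach to the Consistency of Heterogeneous Linearized Bregman Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract**

Han et al. (2025) proposed *Heterogeneous Linearized Bregman Iteration* (Heter-LBI) to select clustered lesions and scattered procedural bias in neuroimaging data. Their main theorem states that the early-stopped iteration makes no false selection, recovers the signs of strong signals, and is $\ell_2$ consistent. Existing proofs of such results integrate a generalized Bihari inequality. In this paper, we give a short proof that works directly in discrete time. On the true support, Heter-LBI is gradient descent on a smooth convex function, and its error is the gradient. One elementary bound on this gradient gives $\ell_2$ consistency, and repeating the same bound gives sign consistency. We keep the original stopping time and the full range of hyperparameters, and obtain explicit constants. We also show that the published irrepresentable condition has a misprinted quantifier, and that its corrected form admits only the zero signal. Our proof therefore covers a weaker pathwise condition as well, which nonzero signals can satisfy.

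## 1 INTRODUCTION

Voxel-based prediction of Alzheimer's Disease draws on two kinds of features. Lesions are atrophied and form clusters, whereas the procedural bias left by preprocessing is enlarged and scattered (Sun et al., 2017). Heter-LBI assigns a separate parameter, penalty and sign constraint to each kind. Its statistical guarantee is Theorem 4.7 of Han et al. (2025).

The known route to such a guarantee is long. One bounds a Bregman potential by a three-piece function of the error and inverts this function to obtain a nonlinear differential inequality. The inequality is integrated piecewise, once for the signs and once for the $\ell_2$ error, and the argument is then transferred to discrete time. Sign constraints add KKT multipliers to the oracle estimator. They also make the dual set unbounded, so the estimates involve a path-dependent constant that is only shown to be finite.

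To avoid these steps, we change variables so that the iteration on the true support becomes ordinary gradient descent. We then bound its last gradient in terms of an arbitrary comparison point. This bound does not require a minimizer to exist, so the oracle estimator can be plain least squares.

Our contributions are the following:

- **Methodologically**, we replace the Bihari inequality, its two integrations and its discretization by one lemma on gradient descent.
- **Theoretically**, we prove all three conclusions of the theorem, under a weaker condition on $\kappa$ and with a smaller failure probability. A conservation law replaces the path-dependent constant by the maximum degree of the voxel graph.
- **Regarding the assumptions**, we determine the scope of the published irrepresentable condition, and prove the theorem under a weaker one at no extra cost.

## 2 RELATED WORKS

**Path Consistency of Bregman Iterations.** Osher et al. (2016) introduced the analysis by oracle dynamics and a generalized Bihari inequality. Huang et al. (2016, 2020) extended it to variable splitting, which is the closest complete proof to our setting, and Huang and Yao (2018) extended it to general losses. The supplement of Han et al. (2025) adapts the continuous-time oracle estimates to sign constraints, but does not write out the passage to the discrete theorem. We take three things from this line of work. The first is the oracle iteration. The second is the elimination argument for no-false-positive, a dynamic form of the primal-dual witness of Wainwright (2009). The third is the idea of imposing irrepresentability only along the oracle path (Huang and Yao, 2018). **What we simplify** is the convergence analysis of the oracle iteration.

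**Dual Gradient Descent.** Yin (2010) identified linearized Bregman iteration with gradient descent on a dual problem. Lai and Yin (2013) proved its linear convergence through a restricted strong convexity governed by the smallest nonzero entry, and our Eq. (20) is an inequality of that type. Bounds of order $1/k$ on the gradient norm are classical (Nesterov, 2012). The version with a comparison point that we prove is a discrete analogue of an estimate of Brezis (1973) for gradient flows. Restarting a sublinear bound is also standard (Roulet and d'Aspremont, 2020). **Our contribution** is to combine these tools into a proof of statistical consistency at the prescribed stopping time.

## 3 METHODOLOGY

**Problem Setup.** Let $y=Xb^*+\varepsilon$, with a fixed design $X\in\mathbb R^{n\times p}$ and $\varepsilon\sim N(0,\sigma^2I_n)$. Let $G$ be a graph on the $p$ voxels, with $m$ edges, maximum degree $d$ and difference matrix $D_G$. Put $q:=m+2p$ and

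$$
\beta^*:=\begin{pmatrix}\max(b^*,0)\\ \max(-b^*,0)\end{pmatrix},\qquad \tilde X:=(X,-X),\qquad \tilde D:=\begin{pmatrix}I_p&0\\ D_G&0\\ 0&-I_p\end{pmatrix}.
$$

Then $y=\tilde X\beta^*+\varepsilon$. Write $\gamma^*:=\tilde D\beta^*$, $S:=\operatorname{supp}(\gamma^*)$, $s:=|S|$ and $\gamma^*_{\min}:=\min_{i\in S}|\gamma_i^*|$.

**Notations.** We split vectors in $\mathbb R^q$ as $\gamma=(\gamma^+,\gamma^D,\gamma^-)$, following the row blocks of $\tilde D$. The norm $\|\cdot\|$ is Euclidean or spectral, and $\Pi$ denotes Euclidean projection. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. We write $\tilde D_J$ for the rows of $\tilde D$ in $J$, and $\lambda_{\tilde D_J}$ for the smallest nonzero singular value of $\tilde D_J$. Let $\Lambda_D:=\|\tilde D\|$, and let $\Lambda_X>0$ be any upper bound on $\|\tilde X\|/\sqrt n$. This covers both the normalized and the unnormalized reading of $\Lambda_{\tilde X}$ in Han et al. Note that $\tilde D^\top\tilde D\succeq I$ and $\lambda_{\tilde D}=1$.

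### 3.1 Heterogeneous Linearized Bregman Iteration

For $\nu>0$, set $A:=\nu\tilde X^\top\tilde X/n+\tilde D^\top\tilde D$. The loss and its Hessian are

$$
\ell(\beta,\gamma):=\frac{\|y-\tilde X\beta\|^2}{2n}+\frac{\|\tilde D\beta-\gamma\|^2}{2\nu},\qquad H=\frac1\nu\begin{pmatrix}A&-\tilde D^\top\\-\tilde D&I_q\end{pmatrix}.\tag{1}
$$

The penalty is $\|\gamma\|_1$ subject to $\gamma^+\ge0$ and $\gamma^-\le0$. Its proximal map is $z\mapsto z-\Pi_{\mathcal C}z$, where

$$
\mathcal C:=(-\infty,1]^p\times[-1,1]^m\times[-1,\infty)^p .
$$

Starting from zero, Heter-LBI iterates

$$
\begin{aligned}
(\beta_{k+1}/\kappa,\ z_{k+1})&=(\beta_k/\kappa,\ z_k)-\alpha\nabla\ell(\beta_k,\gamma_k),\\
\gamma_{k+1}&=\kappa(z_{k+1}-\Pi_{\mathcal C}z_{k+1}).
\end{aligned}\tag{2}
$$

With $v_k:=\Pi_{\mathcal C}z_k$, we have $z_k=v_k+\gamma_k/\kappa$. Moreover, $v_{k,i}=\operatorname{sign}(\gamma_{k,i})$ whenever $\gamma_{k,i}\ne0$.

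**Sparse estimator.** The graph projection of Han et al. is

$$
\tilde\beta_k:=\Pi_{\mathcal M_{\operatorname{supp}(\gamma_k)}}\beta_k,\qquad \mathcal M_J:=\{x\in\mathbb R^{2p}:x\ge0,\ \tilde D_{J^c}x=0\}.\tag{3}
$$

### 3.2 The Oracle Iteration as Gradient Descent

Let $\theta=(\beta,\gamma_S)$ and $H_0:=H_{(\beta,S),(\beta,S)}$, which will be assumed positive definite. With $\gamma_{S^c}=0$ and no sign constraints, $\ell$ is minimized at

$$
\theta^o=(\beta^o,\gamma_S^o):=(\beta^*,\gamma_S^*)+H_0^{-1}(\tilde X^\top\varepsilon/n,\ 0).
$$

Put $\mathcal C_0:=\{0\}^{2p}\times\mathcal C_S$ and $T(\zeta):=\kappa(\zeta-\Pi_{\mathcal C_0}\zeta)$. Holding $\gamma_{S^c}$ at zero in Eq. (2) gives the *oracle iteration* for $\zeta=(\beta/\kappa,z_S)$:

$$
\zeta'_{k+1}=\zeta'_k-\alpha H_0(\theta'_k-\theta^o),\qquad\theta'_k=T(\zeta'_k),\qquad\zeta'_0=0.\tag{4}
$$

As before, $\zeta'_k=(0,v'_k)+\theta'_k/\kappa$ with $v'_k\in\mathcal C_S$. Now define

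$$
\begin{aligned}
g(u)&:=\frac\kappa2\operatorname{dist}^2(H_0^{1/2}u,\mathcal C_0)-\langle H_0^{1/2}u,\theta^o\rangle,\\
\text{so that}\quad\nabla g(u)&=H_0^{1/2}\big(T(H_0^{1/2}u)-\theta^o\big).
\end{aligned}\tag{5}
$$

The map $T$ acts on each coordinate by a nondecreasing $\kappa$-Lipschitz function. Hence $g$ is convex and $\nabla g$ is $\kappa\|H\|$-Lipschitz. In the variable $u_k:=H_0^{-1/2}\zeta'_k$, Eq. (4) reads

$$
u_{k+1}=u_k-\alpha\nabla g(u_k),\qquad\nabla g(u_k)=H_0^{1/2}(\theta'_k-\theta^o).\tag{6}
$$

This leaves two questions: **i)** how fast does the gradient decrease, and **ii)** for how long does Heter-LBI agree with the oracle iteration?

## 4 THEORETICAL ANALYSIS

We state the assumptions in Sec. 4.1, answer the first question in Sec. 4.2, and give the consistency theorem in Sec. 4.3. All proofs are in the supplementary materials.

### 4.1 Assumptions

**Assumption 4.1** (Restricted Strong Convexity (RSC))**.** $H_0\succeq\lambda_HI$ for some $\lambda_H>0$.

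Define the matrix $W$ by $Wv:=H_{S^c,(\beta,S)}H_0^{-1}(0,v)$ for $v\in\mathbb R^S$.

**Assumption 4.2** (Irrepresentable Condition (IRC))**.** For some $\eta\in(0,1]$,

$$
Wv+[-\eta,\eta]^{S^c}\subseteq\mathcal C_{S^c}\qquad\text{for all }v\in\mathcal C_S.\tag{7}
$$

*Remark* 4.3. On the three blocks, Eq. (7) says $(Wv)_i\le1-\eta$, $|(Wv)_i|\le1-\eta$ and $(Wv)_i\ge-1+\eta$. These are the three lines of Assumption 4.1 of Han et al. Their third line is printed with $\sup_v$, which makes it hold automatically by taking $v=0$. We read it with $\inf_v$, because the theorem is false otherwise (Prop. 4.7).

The stopping time is

$$
\bar\tau:=\frac{\eta}{8\sigma\Lambda_X}\sqrt{\frac n{\log q}},\qquad K:=\lfloor\bar\tau/\alpha\rfloor .
$$

The proof uses only the following *path IRC*, in which $\eta\in(0,1]$ and $w:=\max(1,\|W\|_\infty)$:

$$
Wv'_k+[-w\eta,w\eta]^{S^c}\subseteq\mathcal C_{S^c}\qquad\text{for }0\le k\le K.\tag{8}
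$$

The IRC implies Eq. (8) for every value of the noise. Indeed, $\mathcal C_S$ contains $[-1,1]^S$, so Eq. (7) gives $\|W\|_\infty\le1-\eta$ and hence $w=1$.

### 4.2 Convergence of the Oracle Iteration

**Proposition 4.4.** *Assume RSC and $\delta:=1-\kappa\alpha\|H\|/2>0$. For all $0\le j\le k$ and every $\zeta\in\mathbb R^{2p+s}$,*

$$
\|\theta'_k\|\le\Big(1+\sqrt{\|H\|/\lambda_H}\Big)\|\theta^o\|,\tag{9}
$$

$$
\|\theta'_k-\theta^o\|\le\frac3{\delta\lambda_H}\left(\|H_0(T(\zeta)-\theta^o)\|+\frac{\|\zeta'_j-\zeta\|}{(k-j+1)\alpha}\right).\tag{10}
$$

### 4.3 Consistency of Heter-LBI

Define

$$
B:=\Big(1+\sqrt{\|H\|/\lambda_H}\Big)\Big((1+\Lambda_D)\|\beta^*\|+\frac{2\sigma\Lambda_X}{\lambda_H}\Big),\qquad M:=\frac{64\sigma\Lambda_X}{\delta\eta}.
$$

Let $h:=\max_{J\subsetneq S}1/\lambda_{\tilde D_{J^c}}$, with $h:=0$ if $S=\emptyset$. This constant depends only on $G$ and $S$.

**Theorem 4.5** (Consistency of Heter-LBI)**.** *Assume RSC and IRC, and suppose that $\kappa\ge6B/\eta$ and $\kappa\alpha\|H\|<2$. On the event $\mathcal E$ of Lemma A.2, which has probability at least $1-4/q-e^{-4n/5}$, the following hold.*

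1. ***No-false-positive:*** $\operatorname{supp}(\gamma_k)\subseteq S$ *whenever $0\le k\alpha\le\bar\tau$.*

2. ***Sign consistency:*** $\operatorname{sign}(\gamma_K)=\operatorname{sign}(\tilde D\beta^*)$*, provided that*
$$
\gamma^*_{\min}\ge\frac{3(d+2)M(1+\log s)}{\lambda_H}\sqrt{\frac{\log q}n}.\tag{11}
$$

3. ***$\ell_2$ consistency:*** *with no condition on the signal strength,*
$$
\|\gamma_K-\gamma^*\|\le\frac M{\lambda_H}\sqrt{\frac{s\log q}n},\qquad\|\tilde\beta_K-\beta^*\|\le\frac{(1+h)M}{\lambda_H}\sqrt{\frac{s\log q}n}.
$$
*If $\operatorname{supp}(\gamma_K)=S$, in particular under Eq. (11), then $h$ can be replaced by $0$.*

*If the IRC is not assumed, the same conclusions hold at every outcome in $\mathcal E$ that satisfies the path IRC.*

*Remark* 4.6. This contains Theorem 4.7 of Han et al. The step-size range and the stopping time are theirs, and our probability exceeds their $1-8/q-3e^{-4n/5}$. Since $\lambda_{\tilde D}=1$, their condition on $\kappa$ is

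$$
\kappa\ge\frac6\eta\left(1+\sqrt{\frac{2(1+\nu\Lambda_X^2+\Lambda_D^2)}{\lambda_H\nu}}\right)\left((1+\Lambda_D)\|\beta^*\|+\frac{4\sigma\Lambda_X}{\lambda_H}\right).
$$

It implies $\kappa\ge6B/\eta$, because $\|H\|\le\Lambda_X^2+(1+\Lambda_D^2)/\nu$. Items 2 and 3 make their unspecified constants explicit, and $1+\log s=O(\log s)$ for $s\ge2$. The factor $1/\delta$ also occurs in Theorem 4.2 of Osher et al. (2016). The term $h$ accounts for projecting onto an incomplete support, as does a similar term in Huang et al. (2020).

**Scope of the assumptions.** The next result is not used in the proof of Theorem 4.5. It explains why we include the path IRC.

**Proposition 4.7.**

1. *With $\sup_v$ in the third line of the IRC, Theorem 4.7 of Han et al. is false.*
2. *RSC and Eq. (7) together imply $\beta^*=0$.*
3. *Suppose $X^\top X=nI_p$ and every voxel in $\operatorname{supp}(b^*)$ is isolated in $G$. Then RSC holds. If also $\kappa\ge12B\sqrt{\|H\|/\lambda_H}$ and $\kappa\alpha\|H\|<2$, then the path IRC holds on $\mathcal E$ with $\eta=1/2$.*

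Thus the pathwise form of Theorem 4.5 is the one that applies to nonzero signals. Item 2 also gives $h=0$ under the published hypothesis, so the published $\ell_2$ bound follows even if its constant is required to be independent of the graph.

*Remark* 4.8. The proof also applies to Split LBI, where $\mathcal C=[-1,1]^q$ and Eq. (7) is the usual, satisfiable condition of Huang et al. (2020). For any design $\tilde X$ and any $\tilde D$ with $\tilde D^\top\tilde D\succeq I$, it gives items 1 and 2 with $d=0$, together with the bound on $\gamma_K$. In that case $\|v_k\|_\infty\le1$, so Lemma A.3 is not needed.

## 5 CONCLUSIONS

We proved the consistency of Heter-LBI by treating its oracle iteration as gradient descent. Monotonicity of the gradient norm keeps the iterates bounded, which together with irrepresentability excludes false positives. Its $1/k$ decay gives the $\ell_2$ rate, and about $\log s$ restarts give the signs.

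**Limitations and Future work.** Like the original theorem, ours concerns the linear model. We verified the path IRC only in a simple family of examples. Finding conditions on the design that imply it for spatially clustered lesions remains open.

---

# Supplementary Materials

## A SUPPORTING LEMMAS

We use two textbook inequalities (Nesterov, 2004, Theorem 2.1.5). If $g$ is convex with $L$-Lipschitz gradient, then for all $x,x'$,

$$
g(x')\le g(x)+\langle\nabla g(x),x'-x\rangle+\tfrac L2\|x'-x\|^2,
$$

$$
\|\nabla g(x)-\nabla g(x')\|^2\le L\langle\nabla g(x)-\nabla g(x'),x-x'\rangle .
$$

**Lemma A.1** (Gradient descent)**.** *Let $g$ be convex with $L$-Lipschitz gradient. Let $u_{k+1}=u_k-\alpha\nabla g(u_k)$, where $\alpha>0$ and $\delta:=1-\alpha L/2>0$. Then $\|\nabla g(u_k)\|$ is non-increasing, and for every point $\bar u$,*

$$
\|u_k-\bar u\|\le\|u_0-\bar u\|+k\alpha\|\nabla g(\bar u)\|,\tag{12}
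$$

$$
\|\nabla g(u_k)\|\le\frac3\delta\left(\|\nabla g(\bar u)\|+\frac{\|u_0-\bar u\|}{(k+1)\alpha}\right).\tag{13}
$$

*Proof.* For $F(x):=x-\alpha\nabla g(x)$, the two textbook inequalities give

$$
g(F(x))\le g(x)-\alpha\delta\|\nabla g(x)\|^2,\tag{14}
$$

$$
\|F(x)-F(x')\|^2\le\|x-x'\|^2-2\alpha\delta\langle\nabla g(x)-\nabla g(x'),x-x'\rangle.\tag{15}
$$

In particular $F$ is nonexpansive, so $\alpha\|\nabla g(u_k)\|=\|u_{k+1}-u_k\|$ is non-increasing. Put $r_j:=\|u_j-\bar u\|$ and $b:=\|\nabla g(\bar u)\|$. Since $\|F(\bar u)-\bar u\|=\alpha b$, we have $r_{j+1}\le r_j+\alpha b$, which proves Eq. (12).

Fix $k$ and set $t:=(k+1)\alpha$ and $R:=r_0+tb$. Then $r_j\le R$ for $j\le k+1$. For $j\le k$, convexity at $u_j$, convexity at $\bar u$, and Eq. (14) give in turn

$$
\begin{aligned}
\langle\nabla g(u_j)-\nabla g(\bar u),u_j-\bar u\rangle&\ge g(u_j)-g(\bar u)-Rb\\
&\ge g(u_j)-g(u_{k+1})-2Rb\\
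&\ge\alpha\delta(k+1-j)\|\nabla g(u_k)\|^2-2Rb .
\end{aligned}
$$

Also $\|F(u_j)-F(\bar u)\|^2=\|u_{j+1}-\bar u+\alpha\nabla g(\bar u)\|^2\ge r_{j+1}^2-2\alpha Rb$. Substituting both bounds into Eq. (15) and using $\delta\le1$ gives

$$
2\alpha^2\delta^2(k+1-j)\|\nabla g(u_k)\|^2\le r_j^2-r_{j+1}^2+6\alpha Rb .
$$

Summing over $0\le j\le k$ yields $\delta^2t^2\|\nabla g(u_k)\|^2\le r_0^2+6tRb\le9R^2$, which is Eq. (13). □

For the noise, write

$$
P:=\tilde DA^{-1},\qquad\xi:=P\tilde X^\top\varepsilon/n,\qquad\rho:=2\sigma\Lambda_X\sqrt{(\log q)/n}.
$$

Then $\bar\tau=\eta/(4\rho)$. Since $A\succeq\tilde D^\top\tilde D\succeq I$, we have $P^\top P\preceq A^{-1}\preceq I$, so $\|P\|\le1$.

**Lemma A.2** (Noise)**.** *Under RSC, the event*

$$
\mathcal E:=\big\{\|\varepsilon\|\le2\sigma\sqrt n,\quad\|\xi\|_\infty\le\rho,\quad\|\gamma_S^o-\gamma_S^*\|_\infty\le\rho/\lambda_H\big\}
$$

*has probability at least $1-4/q-e^{-4n/5}$.*

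*Proof.* Markov's inequality for $\exp(3\|\varepsilon\|^2/(8\sigma^2))$ shows that the first bound fails with probability at most $2^ne^{-3n/2}\le e^{-4n/5}$. Each coordinate of $\xi$ and of $\lambda_H(\gamma_S^o-\gamma_S^*)$ is a centered Gaussian with variance at most $\sigma^2\Lambda_X^2/n$. Its absolute value therefore exceeds $\rho$ with probability at most $2/q^2$. There are at most $2q$ such coordinates. □

The last lemma uses the duplicated columns of $\tilde X$. For each voxel $i$, with unit vector $e_i\in\mathbb R^p$, let

$$
a_i:=\big((e_i,e_i),\ \tilde D(e_i,e_i)\big),\qquad c_i(v):=\langle a_i,(0,v)\rangle=v_i^++(D_G^\top v^D)_i-v_i^- .
$$

Since $\tilde X(e_i,e_i)=0$, the loss is constant in the direction $a_i$. Hence $\langle a_i,\nabla\ell\rangle\equiv0$ and $Ha_i=0$.

**Lemma A.3** (Conservation law)**.** *If $\|(\beta_k,\gamma_k)\|\le\kappa/6$, then $|c_i(v_k)|\le\sqrt{d+4}/6$ for all $i$, and $\|v_k\|_\infty\le2d+2$.*

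*Proof.* By Eq. (2), $a_i$ is orthogonal to $(\beta_k/\kappa,z_k)=(0,v_k)+(\beta_k,\gamma_k)/\kappa$. Since $\|a_i\|^2\le d+4$, the first claim follows. As $\|v_k^D\|_\infty\le1$, we get

$$
|v_{k,i}^+-v_{k,i}^-|\le d+\sqrt{d+4}/6\le2d+1 .
$$

Together with $v_{k,i}^+\le1$ and $v_{k,i}^-\ge-1$, this gives the second claim. □

## B PROOF OF PROP. 4.4

*Proof.* Apply Lemma A.1 to Eq. (6) with $L=\kappa\|H\|$. Monotonicity gives

$$
\sqrt{\lambda_H}\,\|\theta'_k-\theta^o\|\le\|\nabla g(u_k)\|\le\|\nabla g(u_0)\|\le\sqrt{\|H\|}\,\|\theta^o\|,
$$

which proves Eq. (9). For Eq. (10), start the descent at $u_j$ and take $\bar u=H_0^{-1/2}\zeta$ in Eq. (13). Then use

$$
\|\nabla g(\bar u)\|\le\frac{\|H_0(T(\zeta)-\theta^o)\|}{\sqrt{\lambda_H}},\qquad\|u_j-\bar u\|\le\frac{\|\zeta'_j-\zeta\|}{\sqrt{\lambda_H}}.\qquad\square
$$

## C PROOF OF THEOREM 4.5

We work on $\mathcal E$ and assume Eq. (8), which the IRC implies.

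Let $\bar\beta:=\beta^*+\nu A^{-1}\tilde X^\top\varepsilon/n$ be the minimizer of $\ell(\cdot,\gamma^*)$, and put $\bar\theta:=(\bar\beta,\gamma_S^*)$. Direct substitution gives

$$
\tilde D(\bar\beta-\beta^*)=\nu\xi,\qquad\nabla\ell(\beta,\gamma)=H(\beta-\bar\beta,\ \gamma-\gamma^*)-(0,\xi).\tag{16}
$$

Both $H_0$ and its principal block $A/\nu$ are at least $\lambda_HI$, and $\|\tilde X^\top\varepsilon/n\|\le2\sigma\Lambda_X$. So $\|\theta^o\|$ and $\|\bar\theta\|$ are at most $(1+\Lambda_D)\|\beta^*\|+2\sigma\Lambda_X/\lambda_H$. By Eq. (9),

$$
\|\theta^o\|,\ \|\bar\theta\|,\ \|\theta'_k\|\le B\le\kappa\eta/6\qquad\text{for all }k.\tag{17}
$$

### C.1 No-false-positive

We use induction on $k\le K$. Suppose $\gamma_j$ vanishes on $S^c$ for all $j<k$. Then the first $k$ updates of $(\beta/\kappa,z_S)$ are those of Eq. (4). Hence $(\beta_k,\gamma_{k,S})=\theta'_k$ and $v_{k,S}=v'_k$.

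Summing Eq. (2) and using Eq. (16) gives

$$
(\beta_k/\kappa,\ z_k-k\alpha\xi)=Hx
$$

for a vector $x$ that vanishes on $S^c$. Subtract the identity $H(\nu A^{-1}\beta_k/\kappa,\,0)=(\beta_k/\kappa,\,-P\beta_k/\kappa)$ to obtain

$$
(0,\ z_k+\omega)=Hx',\qquad\omega:=P\beta_k/\kappa-k\alpha\xi,
$$

where $x'$ also vanishes on $S^c$. By the definition of $W$, this implies $(z_k+\omega)_{S^c}=W(z_k+\omega)_S$. Equivalently,

$$
z_{k,S^c}=Wv'_k+W(\gamma_{k,S}/\kappa+\omega_S)-\omega_{S^c}.\tag{18}
$$

By Eq. (17) and $k\alpha\rho\le\eta/4$, we have $\|\gamma_{k,S}/\kappa\|_\infty\le\eta/6$ and $\|\omega\|_\infty\le\eta/6+\eta/4$. Therefore

$$
\|z_{k,S^c}-Wv'_k\|_\infty\le w\big(\eta/6+2(\eta/6+\eta/4)\big)=w\eta .
$$

Eq. (8) now gives $z_{k,S^c}\in\mathcal C_{S^c}$, that is, $\gamma_{k,S^c}=0$. This proves item 1, and shows that Heter-LBI agrees with the oracle iteration through step $K$.

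If $s=0$, then $\gamma_K=0$ and $\tilde\beta_K=\beta^*=0$, and we are done. Assume $s\ge1$ from now on, and put $v^*:=\operatorname{sign}(\gamma_S^*)$. For any $\theta=(\beta,\gamma_S)$ with $\operatorname{sign}(\gamma_S)=v^*$ and $\|\theta\|\le\kappa$, the point $\zeta(\theta):=(0,v^*)+\theta/\kappa$ satisfies

$$
T(\zeta(\theta))=\theta,\qquad\|\zeta(\theta)\|\le2\sqrt s.\tag{19}
$$

Items 2 and 3 follow by using $\zeta(\theta^o)$ and $\zeta(\bar\theta)$, respectively, in Eq. (10).

### C.2 Sign consistency

Put $\mu:=\gamma^*_{\min}/2$, $c:=2d+4$ and $Q:=\lfloor1+\log s\rfloor$. Eq. (11) gives

$$
\mu\ge\frac{24cQ\rho}{\delta\eta\lambda_H}\ge\frac\rho{\lambda_H}.
$$

Hence $\operatorname{sign}(\gamma^o_S)=v^*$, and $|\gamma_i^o|\ge\mu$ for all $i\in S$. Set $\zeta^o:=\zeta(\theta^o)$ and $E_k:=\|\theta'_k-\theta^o\|$. It suffices to show that $E_K<\mu$.

Let $j\le K$ and $i\in S$. If $\gamma_{j,i}$ has sign $v_i^*$, then $v_{j,i}=v_i^*$. Otherwise $|\gamma_{j,i}-\gamma_i^o|\ge\mu$, while $|v_{j,i}-v_i^*|\le2d+3$ by Lemma A.3 and Eq. (17). In both cases,

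$$
|v_{j,i}-v_i^*|\le\frac{2d+3}\mu\,|\gamma_{j,i}-\gamma_i^o| .
$$

Since $\mu\le\|\theta^o\|\le\kappa$, it follows that

$$
\|\zeta'_j-\zeta^o\|\le\Big(\frac{2d+3}\mu+\frac1\kappa\Big)E_j\le\frac c\mu E_j.\tag{20}
$$

Let $N:=\lfloor K/Q\rfloor$, so that $(N+1)\alpha\ge(K+1)\alpha/Q>\eta/(4\rho Q)$. Whenever $k-j\ge N$, Eq. (10) with $\zeta=\zeta^o$ gives

$$
E_k\le\frac{12Q\rho}{\delta\eta\lambda_H}\|\zeta'_j-\zeta^o\|\le\frac\mu{2c}\|\zeta'_j-\zeta^o\|.\tag{21}
$$

Divide the $K$ steps into $Q$ consecutive blocks, each of length at least $N$. Empty blocks are allowed if $N=0$. By Eq. (19) and (21), the error after the first block is at most $\mu\sqrt s/c\le\mu\sqrt s/2$. By Eq. (20) and (21), each further block reduces it by at least half. Thus

$$
E_K\le2^{-Q}\mu\sqrt s<\mu,
$$

because $2^Q>2^{\log s}\ge\sqrt s$. This proves item 2.

### C.3 $\ell_2$ consistency

Put $r:=\sqrt s\,\rho/(\delta\eta\lambda_H)$, so that $32r=(M/\lambda_H)\sqrt{s(\log q)/n}$.

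By Eq. (16), $H_0(\bar\theta-\theta^o)=-(0,\xi_S)$. This vector has norm at most $\sqrt s\rho$, so $\|\bar\theta-\theta^o\|\le r$. Apply Eq. (10) with $j=0$, $k=K$ and $\zeta=\zeta(\bar\theta)$. Since $(K+1)\alpha>\eta/(4\rho)$,

$$
\|\theta'_K-\theta^o\|\le\frac3{\delta\lambda_H}\Big(\sqrt s\rho+\frac{8\sqrt s\rho}\eta\Big)\le27r .
$$

Hence $\|\theta'_K-\bar\theta\|\le28r$, and in particular $\|\gamma_K-\gamma^*\|\le28r$.

Next, the identity rows of $\tilde D$ and Eq. (16) give $\|\bar\beta-\beta^*\|_\infty\le\nu\rho\le\rho/\lambda_H$. The last step holds because $1/\nu$ is a diagonal entry of $H_0$. The set $U:=\operatorname{supp}(\beta^*)$ has at most $s$ elements, so $\|(\beta_K-\beta^*)_U\|\le29r$.

Let $J:=\operatorname{supp}(\gamma_K)\subseteq S$. Every vector in $\mathcal M_J$ vanishes outside $U$. Setting $\beta_K$ to zero outside $U$ therefore does not change its projection. Since projection onto $\mathcal M_J$ is nonexpansive,

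$$
\|\tilde\beta_K-\beta^*\|\le29r+\operatorname{dist}(\beta^*,\mathcal M_J).
$$

If $J=S$, the distance is zero. Otherwise, project $\beta^*$ orthogonally onto $\ker\tilde D_{J^c}$. This kernel is defined by equating some coordinates and setting others to zero, so the projection replaces each entry of $\beta^*\ge0$ by a group average or by zero. The result is nonnegative, hence lies in $\mathcal M_J$. Consequently,

$$
\operatorname{dist}(\beta^*,\mathcal M_J)\le h\|\tilde D_{J^c}\beta^*\|=h\|(\gamma^*-\gamma_K)_{J^c}\|\le28hr .
$$

This proves item 3 and completes the proof of the theorem. □

## D PROOF OF PROP. 4.7

*Proof.* We begin with two observations.

First, RSC holds whenever $X$ has full column rank. A null vector of $H_0$ has $\tilde X\beta=0$, so $\beta=(x,x)$ for some $x$. It also has $\tilde D_{S^c}\beta=0$ and $\gamma_S=\tilde D_S\beta$. At least one of the two identity rows of each voxel lies in $S^c$, so the vector is zero.

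Second, for $v\in\mathbb R^S$ let $\hat v$ equal $v$ on $S$ and $Wv$ on $S^c$. Then $(0,\hat v)$ is in the range of $H$. Since $Ha_i=0$,

$$
c_i(\hat v)=0\qquad\text{for every voxel }i.\tag{22}
$$

**Item 1.** Let $G$ be the star with center $1$ and three leaves. Take $X^\top X=nI_4$ and $b^*=t(1,2,2,2)$ with $t>0$. Then RSC holds and $S^c$ is exactly the third block, so the printed IRC holds with $\eta=1$.

Suppose that $\|\varepsilon\|\le2\sigma\sqrt n$, which is the only property of the noise used in Eq. (17). Suppose also that no false positive occurs through step $K$. Then Lemma A.3 gives $|c_1(v_K)|\le\sqrt7/6<1$. However, correct signs at step $K$ would give

$$
c_1(v_K)=1-3-v^-_{K,1}\le-1 .
$$

So no-false-positive and sign consistency hold together with probability at most $e^{-4n/5}$, however large $t$ and $n$ are. The claimed lower bound on this probability tends to $3/11$.

**Item 2.** Eq. (7) gives $\hat v\in\mathcal C$ for every $v\in\mathcal C_S$. Eq. (22) then gives $|\hat v_i^+-\hat v_i^-|\le d$, hence $|\hat v_i^\pm|\le d+1$. Thus $\mathcal C_S$ is bounded. This means that $S$ contains no index of the first or third block, so $\beta^*=0$.

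**Item 3.** Here $H$ is block diagonal. It has one block for each voxel in $\operatorname{supp}(b^*)$, and one remaining block that contains no index of $S$. By Eq. (22), $W$ copies each coordinate in $S$ to the other $\gamma$-coordinate of the same voxel, and its other rows vanish. So $w=1$, and Eq. (8) with $\eta=1/2$ reduces to $v_j^*v'_{k,j}\ge-1/2$ for $j\in S$ and $k\le K$.

The oracle iteration splits over the blocks. Apply Eq. (12) to the block containing $j$, with the comparison point given by $\zeta(\bar\theta)$. Restricting all vectors to this block and writing $|x|_*:=\|H_0^{-1/2}x\|$, we get

$$
|\zeta'_k-\zeta(\bar\theta)|_*\le|\zeta(\bar\theta)|_*+k\alpha\,|(0,\xi_j)|_* .
$$

Separate the terms carrying $1/\kappa$ and bound them by Eq. (17). Dividing by $|(0,1)|_*\ge\|H\|^{-1/2}$ gives

$$
|v'_{k,j}-v_j^*|\le1+\bar\tau\rho+\frac{3B}\kappa\sqrt{\frac{\|H\|}{\lambda_H}}\le1+\frac18+\frac14<\frac32 .
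$$

Hence $v_j^*v'_{k,j}>-1/2$, as required. □
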